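# Very Sparse Random Projections Are Optimal

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Very sparse random projections reduce $D$ dimensions to $k$ with a random matrix in which a fraction of about $1/\sqrt D$ of the entries are nonzero. Li, Hastie and Church proposed them for data with a bounded fourth moment. We ask whether any other method embeds such data more cheaply.

Suppose that every difference vector of kurtosis at most $\kappa$ must keep its squared length within $1\pm\epsilon$, with failure probability $\delta\le D^{-1-\Omega(1)}$. For $\epsilon^{-2}\log(1/\delta)\ll k\le D^{o(1)}$, we show that the least possible expected number of nonzeros is

$$(1+o(1))\,\frac{1-\epsilon}{2\epsilon}\,\sqrt{(\kappa-1)D}\,\left\lfloor\frac{2\log(1/\delta)}{\log D}\right\rfloor^{3/2},$$

away from the jumps of the floor function. A rescaled very sparse random projection attains this value. The lower bound, including its constant, holds even for nonlinear maps whose output coordinates choose adaptively which input coordinates to read. We obtain the corresponding formula for every moment $p>2$.

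**Keywords:** Random projections, Kurtosis, Lower bounds, Decision trees

## 1. INTRODUCTION

A random projection sends $u\in\mathbb R^D$ to $v=\frac1{\sqrt k}\mathbf R^{\mathrm T}u\in\mathbb R^k$. In the sparse version, the entries of $\mathbf R\in\mathbb R^{D\times k}$ are independent, with

$$\Pr(r_{ji}=\sqrt s)=\Pr(r_{ji}=-\sqrt s)=\frac1{2s},\qquad \Pr(r_{ji}=0)=1-\frac1s. \tag{1}$$

The expected number of nonzeros, and hence the work per data point, is $N=kD/s$.

Achlioptas [1] proved the Johnson–Lindenstrauss (JL) guarantee [11] for $s=1$ and $s=3$. Li, Hastie and Church [13] assumed a bounded fourth moment and showed that the variance and the distribution of $v$ approach their Gaussian counterparts for every $s=o(D)$. They suggested $s=\sqrt D$ as a cautious choice within that range.

Their limit theorems do not single out $\sqrt D$, and they do not reach the small failure probabilities needed to preserve all distances among many points. We show that at those probabilities the exponent $1/2$ is forced, and that no other embedding does better.

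### 1.1 Data with a Bounded Moment

Fix $p>2$ and $\kappa>1$, and let

$$\mathcal U=\Big\{u\in\mathbb R^D:\ \frac1D\sum_j|u_j|^p\le\kappa\Big(\frac1D\sum_ju_j^2\Big)^{p/2}\Big\}.$$

For $p=4$, this bounds the uncentered kurtosis, the ratio that governs the variance formulas of [13].

A map $F:\mathbb R^D\to\mathbb R^k$ *preserves* the pair $x,y$ if

$$(1-\epsilon)\|x-y\|^2\le\|F(x)-F(y)\|^2\le(1+\epsilon)\|x-y\|^2. \tag{2}$$

A random map is an *$(\epsilon,\delta)$-embedding* if it preserves each pair with $x-y\in\mathcal U$ with probability at least $1-\delta$. For a set of $n$ points, one takes $\delta\le n^{-2}$.

### 1.2 The Cost of an Embedding

We allow a large class of competitors. Given the random seed, each output coordinate $F_i(x)$ is computed by reading coordinates of $x$ one at a time. The next coordinate may depend on the values already seen, and the output may be any function of those values.

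The *cost* of $F$ is the expected number of reads, summed over $i=1,\dots,k$, for the worst input $x$. For a random matrix, this is the expected number of nonzeros.

## 2. EARLIER BOUNDS ON SPARSITY

### 2.1 Upper Bounds

Tail bounds for very sparse matrices are usually stated in terms of $\|u\|_\infty/\|u\|$. This approach was developed by Ailon and Chazelle [2] and Matoušek [14]. Fandina, Høgsgaard and Larsen [6] sharpened it for Gaussian nonzero entries. Garivier and Pilliat [8] give conditions that use the $\ell_4$ norm together with the $\ell_\infty$ norm. For hashing constructions, tight bounds in terms of $\|u\|_\infty/\|u\|$ appear in [7, 10].

When $p=4$, a unit vector in $\mathcal U$ has $\|u\|_\infty^2\le\sqrt{\kappa/D}$. The results above therefore already show that $\sqrt D$ nonzeros suffice up to logarithmic factors. For fixed $\epsilon$ and $n$ polynomial in $D$, they give $O(\sqrt D\log^2D)$.

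### 2.2 Lower Bounds

The lower bounds in [6, 8, 14] concern particular matrices with independent entries. Dasgupta, Kumar and Sarlós [4] treat independent columns under moment conditions.

Nelson and Nguyen [15] and Høgsgaard et al. [9] treat general matrices. Their hard inputs are sparse vectors, which lie outside $\mathcal U$, and they bound the number of nonzeros per input coordinate. In our setting, most input coordinates are never read. We know of no earlier lower bound for general embeddings of $\mathcal U$.

## 3. OUR CONTRIBUTIONS

- We find the number of nonzeros that very sparse random projections need on $\mathcal U$, including the leading constant. For $p=4$, fixed $\epsilon$ and polynomial $n$, it is $\Theta(\sqrt D)$, with no logarithmic factor.
- We prove a lower bound with the same constant for all embeddings, linear or not, adaptive or not. The main tool is a variance inequality for decision trees.
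- We show that, in the worst case, choosing the matrix after seeing the data saves only a constant factor.

## 4. MAIN RESULTS

This section states the results and explains them. The proofs are in Appendix A.

Fix $0<\eta\le1/3$, and write $\alpha=1-2/p$ and $L=\log(1/\delta)$. Throughout, we assume

$$D\ge D_0,\qquad 0<\epsilon\le\tfrac12,\qquad \delta\le D^{-1-\eta},\qquad \max(k,L,1/\epsilon)\le D^{c}. \tag{3}$$

The positive constants $c$, $D_0$, $C$ and $C_1$ depend only on $p,\kappa,\eta$. Define

$$\tau=\frac{L}{\alpha\log D},\qquad t_-=\Big\lfloor\frac{\tau}{1+\eta}\Big\rfloor,\qquad t_+=\lfloor(1+\eta)\tau\rfloor,$$

$$\Psi(t)=\big((\kappa-1)D\big)^{2/p}\,t^{2-2/p},\qquad N_*(t)=\frac{1-\epsilon}{2\epsilon}\,\Psi(t).$$

Under (3), $1\le t_-\le t_+\le L$.

### 4.1 The Cost of Very Sparse Random Projections

The first lemma compares the projection (1) with a Gaussian projection.

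**Lemma 1.** *Let $k\ge L$ and $N=kD/s\ge\Psi(t_+)/2$. For every unit vector $u\in\mathcal U$, the projection $v$ can be coupled with $g\sim \mathcal N(0,I_k/k)$ so that, with probability at least $1-\delta/2$,*

$$-\frac{C_1L}{k}\ \le\ \|v\|^2-\|g\|^2\ \le\ (1+\eta)\frac{\Psi(t_+)}{N}+\frac{C_1L}{k}.$$

To see where $\Psi$ comes from, take $p=4$. A flat unit vector can absorb $t$ spikes of height $h$ and stay in $\mathcal U$ if $th^4\approx(\kappa-1)/D$. All $t$ spikes enter the same projected coordinate with probability roughly $D^{-t/2}$, which exceeds $\delta$ when $t<\tau$. If their signs agree, they add $(th)^2D/N\approx\Psi(t)/N$ to the squared length. Such collisions are familiar from work on sparse JL matrices [7, 9, 12].

This error is always positive, so it pays to shrink the projection slightly.

**Theorem 1.** *Let $k\ge C\epsilon^{-2}L$.*

*(a) If $kD/s\ge(1+3\eta)N_*(t_+)$, the very sparse random projection multiplied by $\sqrt{(1-\epsilon)/(1-\eta\epsilon/2)}$ is an $(\epsilon,\delta)$-embedding.*

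*(b) If $kD/s\ge(1+3\eta)\Psi(t_+)/\epsilon$, it is an $(\epsilon,\delta)$-embedding without rescaling.*

### 4.2 A Lower Bound for All Embeddings

**Theorem 2.**

*(a) Every $(\epsilon,\delta)$-embedding has cost at least $(1-\eta)N_*(t_-)$.*

*(b) Suppose instead that one adaptive procedure computes all of $F(x)$, so that each coordinate read is charged only once. Then for some $x$ it makes at least $(1-\eta)N_*(1)/4$ reads in expectation. This part holds for every $k$.*

Letting $\eta\to0$ in Theorems 1(a) and 2(a) gives the formula in the abstract.

**Corollary 1.** *Let $D\to\infty$ with $\epsilon\le1/2$, $\delta\le D^{-1-\Omega(1)}$, $k=D^{o(1)}$ and $k\epsilon^2/L\to\infty$. Suppose that $\tau$ tends to infinity or to a non-integer limit. Then the least cost of an $(\epsilon,\delta)$-embedding is $(1+o(1))N_*(\lfloor\tau\rfloor)$, and rescaled very sparse random projections attain it.*

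When $n$ is polynomial in $D$, the number $t_+$ is bounded. Part (b) then shows that very sparse random projections have optimal *running time*, up to a constant factor, among all algorithms that compute an embedding.

### 4.3 Two Tools

The proof of Theorem 2 compares short and long distances on a discrete cube, an idea that goes back to Enflo [5]. The difficulty is that the edges of a cube are sparse vectors, about which (2) promises nothing. We control them through two auxiliary points.

For an integer $1\le t\le D^c$, put

$$\gamma=\frac\eta4,\quad M^2=(1-\gamma)\frac{\Psi(t)}{t^2},\quad h=\frac M{\sqrt D},\quad b^2=2\epsilon+2th^2,\quad e=\frac{(1,\dots,1)}{\sqrt D}. \tag{4}$$

**Lemma 2.** *Let $w$ have at most $t$ nonzero entries, each equal to $\pm h$. Then $w\pm e\in\mathcal U$. If a map $F$ preserves the three pairs among $x+e$, $x-e$ and $x+w$, then*

$$\Big\|F(x+w)-\frac{F(x+e)+F(x-e)}2\Big\|\le b.$$

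*Moreover, $M\to\infty$ and $b^2=(2+o(1))\epsilon$ as $D\to\infty$.*

Thus, on a cube of side $h$, an embedding sends most of a typical Hamming ball of radius $t$ into a Euclidean ball of radius $b$. The next lemma converts this into a bound on the variance of each output coordinate. Its parameters need not be those of (4).

**Lemma 3.** *Let $f:\{\pm1\}^D\to[-M,M]$ be computed by a decision tree that makes $q$ queries on average over a uniform input. Let $\varphi$ be any real function on the cube, let $0<b\le M$, and let $t\ge1$ be an integer.*

*Choose $z$ uniformly, and obtain $z'$ from $z$ by $r$ successive flips of independent, uniformly chosen coordinates. Put $\beta_r=\Pr(|f(z')-\varphi(z)|>b)$ and $\beta=\beta_0+\beta_1+\beta_t$. Then, for all $0<\gamma\le1$ and $m_0\ge1$,*

$$\operatorname{Var}f\le(1+\gamma)^2\frac{b^2q}{4t^2}+\frac{80t^4}{\gamma^2}\Big[b^2m_0\Big(1+\beta\Big(\frac D{m_0}\Big)^{t}\Big)+M^2D\beta\Big]. \tag{5}$$

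The leading term is sharp: $f=\varphi=\frac b{2t}(z_1+\dots+z_q)$ has $\beta=0$ and variance $b^2q/(4t^2)$.

The proof begins by exposing the queries one at a time, as in the decision tree inequalities of [16, 17]. Those inequalities concern single flips. To handle $t$ flips with the exact constant, we orient the edges along which $f$ rises steeply on average. The resulting directed graph is nearly balanced. If it has many edges, it carries many walks of length $2t$ along which $f$ rises by more than $2b$, and this forces $\beta$ to be large.

### 4.4 Matrices Chosen after Seeing the Data

**Theorem 3.** *For every integer $1\le t\le D^c$, there is a set of at most $5(2D)^t$ points, with all differences in $\mathcal U$, such that every linear map into $\mathbb R^k$ preserving all of its pairs has at least $(1-\eta)N_*(t)$ nonzero entries.*

For $p=4$, $n=5(2D)^t$ and $\delta=n^{-2}$, we have $\tau=(4+o(1))t$. In the range of Theorem 1, the best matrix for this set therefore saves at most a factor $4^{3/2}+O(\eta)=8+O(\eta)$ over a very sparse random projection.

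## 5. CHOOSING $s$, AND HEAVIER TAILS

Take $p=4$ and $k=\Theta(\epsilon^{-2}L)$, with a large enough constant. By Theorems 1 and 2, the largest admissible $s$ has order

$$\frac{\sqrt D\,(\log D)^{3/2}}{\epsilon\sqrt L}.$$

For polynomial $n$, this is $\epsilon^{-1}\sqrt D\log D$, so the recommendation $s=\sqrt D$ of [13] is valid and nearly the largest possible. At this dimension it remains valid until $L$ reaches the order $\epsilon^{-2}\log^3D$. The choice $s=D/\log D$, suggested in [13] for nearly normal data, cannot be justified by any fixed moment bound.

For general $p$ and $k=D^{o(1)}$, the threshold is $s=D^{1-2/p+o(1)}$. A bounded third moment gives the rate of convergence to normality in [13], but it supports the JL guarantee only up to $s=D^{1/3+o(1)}$.

The polynomial cost comes from requiring the answer to be a Euclidean distance. With $p=4$ and $s=D/\kappa$, the variance formula of [13] gives $\operatorname{Var}\|v\|^2\le3\|u\|^4/k$. A median of means, as in [3], then *estimates* each distance using only $O(\kappa\epsilon^{-2}L)$ nonzeros. Theorem 2 shows that no map into Euclidean space comes close to this.

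## 6. CONCLUSION

For data with a bounded moment, a suitably scaled matrix of independent sparse signs is asymptotically the cheapest Euclidean embedding. Dependence among entries, nonlinearity and adaptivity do not improve even the leading constant.

The results are asymptotic, and we have not optimized $c$ or $D_0$. We have not treated failure probabilities of order $1/D$ or larger. When reads are shared among output coordinates and $\tau\to\infty$, Theorem 2(b) does not determine the dependence on $\tau$.

## 7. REFERENCES

[1] D. Achlioptas. Database-friendly random projections: Johnson-Lindenstrauss with binary coins. *J. Comput. Syst. Sci.*, 66(4), 2003.

[2] N. Ailon and B. Chazelle. The fast Johnson-Lindenstrauss transform and approximate nearest neighbors. *SIAM J. Comput.*, 39(1), 2009.

[3] N. Alon, Y. Matias, and M. Szegedy. The space complexity of approximating the frequency moments. In *Proc. of STOC*, 1996.

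[4] A. Dasgupta, R. Kumar, and T. Sarlós. A sparse Johnson-Lindenstrauss transform. In *Proc. of STOC*, 2010.

[5] P. Enflo. On the nonexistence of uniform homeomorphisms between $L_p$-spaces. *Ark. Mat.*, 8, 1969.

[6] O. N. Fandina, M. M. Høgsgaard, and K. G. Larsen. The fast Johnson-Lindenstrauss transform is even faster. arXiv:2204.01800.

[7] C. Freksen, L. Kamma, and K. G. Larsen. Fully understanding the hashing trick. In *Proc. of NeurIPS*, 2018.

[8] A. Garivier and E. Pilliat. On sparsity and sub-Gaussianity in the Johnson-Lindenstrauss lemma. *Trans. Mach. Learn. Res.*, 2025.

[9] M. M. Høgsgaard, L. Kamma, K. G. Larsen, J. Nelson, and C. Schwiegelshohn. Sparse dimensionality reduction revisited. arXiv:2302.06165.

[10] M. Jagadeesan. Understanding sparse JL for feature hashing. In *Proc. of NeurIPS*, 2019.

[11] W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.*, 26, 1984.

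[12] D. M. Kane and J. Nelson. Sparser Johnson-Lindenstrauss transforms. *J. ACM*, 61(1), 2014.

[13] P. Li, T. J. Hastie, and K. W. Church. Very sparse random projections. In *Proc. of KDD*, 2006.

[14] J. Matoušek. On variants of the Johnson-Lindenstrauss lemma. *Random Struct. Algorithms*, 33(2), 2008.

[15] J. Nelson and H. L. Nguyen. Sparsity lower bounds for dimensionality reducing maps. In *Proc. of STOC*, 2013.

[16] R. O'Donnell, M. Saks, O. Schramm, and R. A. Servedio. Every decision tree has an influential variable. In *Proc. of FOCS*, 2005.

[17] R. O'Donnell and R. A. Servedio. Learning monotone decision trees in polynomial time. *SIAM J. Comput.*, 37(3), 2007.

[18] V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.*, 36, 1965.

[19] A. Yu. Zaitsev. On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions. *Probab. Theory Related Fields*, 74, 1987.

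## APPENDIX

## A. PROOFS

We first choose $c$ small and then $D_0$ large. The constant in an exponent $O(c)$ depends only on $p$. Every $o(1)$ is uniform over the parameters allowed by (3). A unit vector $u\in\mathcal U$ satisfies

$$\|u\|_p^p\le\kappa D^{1-p/2}=\kappa D^{-\alpha p/2}.$$

### A.1 The Upper Bound

We use the one-dimensional case of Zaitsev's theorem [19, Theorem 1.1], in the coupling form given by Strassen's theorem [18].

*Let $X$ be a finite sum of independent centered random variables, each bounded by $\theta$ in absolute value. For each $y>0$, $X$ can be coupled with a centered normal variable $Y$ of the same variance so that*

$$\Pr(|X-Y|>y)\le c_1\exp(-c_2y/\theta), \tag{6}$$

*where $c_1,c_2>0$ are absolute constants.*

**Proof of Lemma 1.** Write $t=t_+$. Call a coordinate *heavy* if it belongs to

$$H=\{j:\sqrt s\,|u_j|>k^{-4}\},$$

and let $u_H$ be the restriction of $u$ to $H$. The assumption on $N$ gives $sD^{-\alpha}\le2k(\kappa-1)^{-2/p}$. Hence

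$$|H|\le\kappa k^{4p}(sD^{-\alpha})^{p/2}\le D^{O(c)},\qquad \|u_H\|^2\le|H|\,\|u\|_p^2\le D^{-\alpha+O(c)}. \tag{7}$$

Let $\sigma^2=1-\|u_H\|^2$. By Hölder's inequality, the coordinates outside $H$ contribute at least $\sigma^pD^{1-p/2}$ to $\|u\|_p^p$. Therefore

$$\|u_H\|_p^2\le(\kappa-\sigma^p)^{2/p}D^{-\alpha}=(1+o(1))(\kappa-1)^{2/p}D^{-\alpha}. \tag{8}$$

*Heavy coordinates.* Let $K_i$ count the nonzero $r_{ji}$ with $j\in H$, and let $K=\sum_iK_i$. Then $K$ is binomial with mean

$$\mu=\frac{k|H|}s\le\kappa k^{4p+1}(sD^{-\alpha})^{p/2-1}D^{-\alpha}\le D^{-\alpha+O(c)}.$$

Since $t+1>(1+\eta)\tau$ and $D^{-\alpha\tau}=\delta$, for small $c$ we have

$$\Pr(K>t)\le\mu^{t+1}\le\delta^{1+\eta/2}\le\delta/8.$$

Put $w=k^{-1/2}\mathbf R^{\mathrm T}u_H$. When $K\le t$, Hölder's inequality and (8) give

$$\|w\|^2\le\frac sk\sum_iK_i^{2-2/p}\|u_H\|_p^2\le\frac DN\,t^{2-2/p}\|u_H\|_p^2\le(1+o(1))\frac{\Psi(t)}N\le3. \tag{9}$$

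*Light coordinates.* The sums $X_i=\sum_{j\notin H}r_{ji}u_j$ are independent, with variance $\sigma^2$. Apply (6) with $\theta=k^{-4}$ and $y=k^{-2}$, separately for each $i$ and independently of $w$. We obtain independent standard normals $Z_i$ with $|X_i-\sigma Z_i|\le k^{-2}$ for all $i$, except with probability $kc_1\exp(-c_2k^2)$. This is at most $\delta/8$ because $k\ge L\ge\log D$.

Set $g=Z/\sqrt k$. Gaussian concentration gives $\Pr(\|g\|>3)\le\exp(-2k)\le\delta/8$. Outside the three exceptional events, (7) gives

$$\|v-g-w\|\le k^{-2}+3(1-\sigma)\le2k^{-2}.$$

Since $\|g+w\|\le5$, it follows that

$$\big|\|v\|^2-\|g+w\|^2\big|\le24k^{-2}. \tag{10}$$

*The cross term.* As $g$ and $w$ are independent, $\langle g,w\rangle=\|w\|\xi/\sqrt k$ for a standard normal $\xi$. We have $\Pr(\xi^2>4L)\le2\delta^2\le\delta/8$. When $\xi^2\le4L$,

$$2|\langle g,w\rangle|\le\frac\eta2\|w\|^2+\frac{8L}{\eta k}.$$

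Thus $\|g+w\|^2-\|g\|^2$ lies between $-8L/(\eta k)$ and $(1+\eta/2)\|w\|^2+8L/(\eta k)$. Together with (9) and (10), this proves the lemma. □

**Proof of Theorem 1.** Lemma 1 applies in both cases, since $\epsilon\le1/2$. Let $\rho=\eta\epsilon/2$. The chi-squared tail bound gives

$$\Pr\big(|\|g\|^2-1|>\rho/2\big)\le2\exp(-k\rho^2/32).$$

For large $C$, this is at most $\delta/2$, and also $C_1L/k\le\rho/2$. So for each unit $u\in\mathcal U$, with probability at least $1-\delta$,

$$1-\rho\le\|v\|^2\le1+\rho+(1+\eta)\Psi(t_+)/N.$$

Note that $(1+\eta)/(1+3\eta)\le1-\eta$. In case (b), the right side is therefore at most $1+\rho+(1-\eta)\epsilon\le1+\epsilon$.

In case (a), put $\epsilon'=2\epsilon/(1-\epsilon)\in[2\epsilon,2]$. Since $\rho(2+\epsilon')\le\eta\epsilon'$, the right side is at most

$$1+\rho+(1-\eta)\epsilon'\le(1-\rho)(1+\epsilon')=(1-\rho)\frac{1+\epsilon}{1-\epsilon}.$$

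Multiplying by $(1-\epsilon)/(1-\rho)$ gives (2). □

### A.2 The Auxiliary Points

**Proof of Lemma 2.** From (4),

$$M^2\ge D^{2/p-O(c)},\qquad th^2\le D^{-\alpha+O(c)}=o(\epsilon),\qquad th^p=(1-\gamma)^{p/2}(\kappa-1)D^{1-p/2}.$$

The first two estimates prove the last sentence of the lemma. Since $h=M/\sqrt D\ge2/\sqrt D$, every entry of $w\pm e$ has absolute value at least $D^{-1/2}$, so $\|w\pm e\|\ge1$. Also, for large $D$,

$$\|w\pm e\|_p^p\le D^{1-p/2}+th^p(1+1/M)^p\le\kappa D^{1-p/2}.$$

Hence $w\pm e\in\mathcal U$.

Write $P=F(x+w)$ and $P_\pm=F(x\pm e)$. The parallelogram law and (2) give

$$\begin{aligned}\Big\|P-\frac{P_++P_-}2\Big\|^2&=\frac{\|P-P_+\|^2+\|P-P_-\|^2}2-\frac{\|P_+-P_-\|^2}4\\&\le(1+\epsilon)(1+\|w\|^2)-(1-\epsilon)\le b^2.\qquad\square\end{aligned}$$

### A.3 The Variance of a Decision Tree

**Proof of Lemma 3.** Let $z^j$ be $z$ with coordinate $j$ flipped, and let $\partial_jf(z)=z_j(f(z)-f(z^j))/2$. Call the edge $\{z,z^j\}$ *long* if $|f(z)-f(z^j)|>2b$. Let $B$ be the average number of long edges at a vertex. If $\{z,z^j\}$ is long, then $f(z)$ or $f(z^j)$ is farther than $b$ from $\varphi(z)$. So $B\le D\beta$.

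*Step 1: Steep queries.* We may assume that no coordinate is queried twice along a path. For an internal node $\nu$ of the tree, let $j(\nu)$ be the coordinate it queries and $Q_\nu$ the subcube of inputs that reach it. Let $d_\nu$ be the mean of $\partial_{j(\nu)}f$ on $Q_\nu$.

The martingale obtained by revealing the queries in order has increment $d_\nu z_{j(\nu)}$ at $\nu$. Consequently,

$$\operatorname{Var}f=\sum_\nu\Pr(Q_\nu)d_\nu^2,\qquad q=\sum_\nu\Pr(Q_\nu). \tag{11}$$

Put $\lambda=(1+\gamma)b/(2t)$. Call $\nu$ *steep* if $|d_\nu|>\lambda$, and let $m=\sum_{\nu\text{ steep}}\Pr(Q_\nu)$.

By Jensen's inequality, $d_\nu^2\le\mathrm E[(\partial_{j(\nu)}f)^2\mid Q_\nu]$. We have $|\partial_jf|\le M$ on long edges and $|\partial_jf|\le b$ on the others. Each pair $(z,j)$ arises from at most one node. Hence

$$\operatorname{Var}f\le\lambda^2q+b^2m+M^2B. \tag{12}$$

It remains to bound $m$.

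*Step 2: A nearly balanced directed graph.* For every steep $\nu$, take all edges of $Q_\nu$ in direction $j(\nu)$. Orient each toward the endpoint with $z_{j(\nu)}=\operatorname{sign}d_\nu$. No edge is taken twice, so we obtain $2^Dm/2$ arcs.

For an arc $a$ from $z$ to $z'$, let $\Delta(a)=f(z')-f(z)$. Let $\bar\Delta(a)$ be its truncation to $[-2b,2b]$. The arcs of $\nu$ contribute $|Q_\nu||d_\nu|$ to $\sum_a\Delta(a)$. Truncation affects only long edges. There are $2^DB/2$ of them, and each changes by at most $2M$. Thus

$$2^{-D}\sum_a\bar\Delta(a)\ge\lambda m-MB. \tag{13}$$

The in-degree and out-degree of a vertex satisfy

$$\operatorname{in}(z)-\operatorname{out}(z)=\sum_{\nu\text{ steep}}\mathbf 1\{z\in Q_\nu\}\operatorname{sign}(d_\nu)\,z_{j(\nu)}.$$

The summands are orthogonal, so the second moment of this sum is $m$. Put $\pi(z)=\max\{\operatorname{in}(z),\operatorname{out}(z),m_0\}$. Then

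$$\mathrm E[\pi-\operatorname{out}]\le\mathrm E|\operatorname{in}-\operatorname{out}|+m_0\le\sqrt m+m_0. \tag{14}$$

*Step 3: Weighted walks.* Give a directed walk $(z_0,\dots,z_r)$, with $r\ge1$, the weight

$$2^{-D}\prod_{l=1}^{r-1}\pi(z_l)^{-1}.$$

Summing over all one-step extensions at the end multiplies the weight by $\operatorname{out}(z_r)/\pi(z_r)\le1$. At the beginning, the factor is $\operatorname{in}(z_0)/\pi(z_0)\le1$. This gives the following property.

> (∗) The walks of a given length that contain a given shorter or equal walk at a given position have total weight at most the weight of that walk.

Let $W_r$ be the total weight of walks of length $r$, so $W_1=m/2$. By (∗), those ending at $z$ have total weight at most $2^{-D}\operatorname{in}(z)\le2^{-D}\pi(z)$. Extending them loses a fraction $1-\operatorname{out}(z)/\pi(z)$ of this weight. By (14), $0\le W_r-W_{r+1}\le\sqrt m+m_0$, and so

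$$0\le m/2-W_{2t}\le2t(\sqrt m+m_0). \tag{15}$$

Call a walk of length $2t$ *faulty* if it uses a long edge, or if $f(z_0)$ or $f(z_{2t})$ is farther than $b$ from $\varphi(z_t)$. By (∗), the walks using a long edge have total weight at most $2t\cdot B/2$.

Each half of a walk is determined by $z_t$ and a sequence of $t$ flips, read outward from $z_t$. At most $2^DD^t\beta_t$ such choices end at a point where $f$ is farther than $b$ from $\varphi(z_t)$. Each half has weight at most $2^{-D}m_0^{1-t}$. By (∗) again, the faulty walks have total weight

$$W'\le tB+2m_0\beta(D/m_0)^t. \tag{16}$$

*Step 4: Counting the rise in two ways.* For each walk of length $2t$, multiply its weight by the sum of $\bar\Delta$ over its arcs. Let $S$ be the sum of these products.

On a walk that is not faulty, the sum of $\bar\Delta$ equals $f(z_{2t})-f(z_0)\le2b$. On any walk, it is at most $4tb$. Since $W_{2t}\le m/2$,

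$$S\le bm+4tbW'.$$

Now fix one of the $2t$ positions. Each arc carries weight at most $2^{-D}$ in that position, and the shortfalls from $2^{-D}$ add up to $m/2-W_{2t}$. Since $|\bar\Delta|\le2b$, (13) and (15) give

$$S\ge2t\big[\lambda m-MB-4bt(\sqrt m+m_0)\big].$$

Comparing the two bounds and using $2t\lambda=(1+\gamma)b$, we find

$$\gamma m\le2tMB/b+8t^2(\sqrt m+m_0)+4tW'.$$

Substitute (16) and the inequality $8t^2\sqrt m\le\gamma m/2+32t^4/\gamma$. As $b\le M$, $m_0\ge1$ and $\gamma\le1$, this yields

$$b^2m\le\frac{t^4}{\gamma^2}\Big[80b^2m_0+16b^2m_0\beta(D/m_0)^t+12M^2B\Big].$$

Together with (12) and $B\le D\beta$, this proves (5). □

### A.4 The Lower Bounds

**Proof of Theorem 2.** (a) Let $F$ have cost $N$, and use (4) with $t=t_-$. For $z\in\{\pm1\}^D$, put $x(z)=hz/2$, so that $\|x(z)\|=M/2$. Let $T$ denote truncation to $[-M,M]$. For each value of the seed, define

$$f_i(z)=T\big(F_i(x(z))-F_i(0)\big),$$

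$$\varphi_i(z)=T\Big(\frac{F_i(x(z)+e)+F_i(x(z)-e)}2-F_i(0)\Big).$$

Given the seed, $F_i(0)$ is a constant. So $f_i$ is computed by a decision tree, and the average query counts satisfy $\mathrm E\sum_iq_i\le N$. In this proof, $\mathrm E$ is over the seed and $\operatorname{Var}$ is over $z$.

Vectors whose entries all have the same absolute value belong to $\mathcal U$. So for each $z$, with probability at least $1-3\delta$, $F$ preserves the three pairs among $0$, $x(z)$ and $x(-z)$. In that case no truncation occurs in $f_i(\pm z)$, and

$$\sum_i\big(f_i(z)-f_i(-z)\big)^2\ge(1-\epsilon)M^2.$$

The average of $(f_i(z)-f_i(-z))^2$ over $z$ is at most $4\operatorname{Var}f_i$. Therefore

$$\mathrm E\sum_i\operatorname{Var}f_i\ge(1-3\delta)(1-\epsilon)M^2/4. \tag{17}$$

Suppose that $z$ and $z'$ differ in at most $t$ coordinates. Since $T$ is 1-Lipschitz, Lemma 2 gives $|f_i(z')-\varphi_i(z)|\le b$ with probability at least $1-3\delta$. Hence, for each $i$, the quantity $\beta$ of Lemma 3 has expectation at most $9\delta$.

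Choose $m_0=\max\{1,D^{1-\alpha(1+\eta)}\}$. Because $(1+\eta)t\le\tau$, we have $(D/m_0)^t\le1/\delta$. Apply Lemma 3 to each $f_i$, sum over $i$, and take expectations:

$$\mathrm E\sum_i\operatorname{Var}f_i\le(1+\gamma)^2\frac{b^2N}{4t^2}+\frac{80kt^4}{\gamma^2}\big[10b^2m_0+9M^2D\delta\big]. \tag{18}$$

For small $c$, the last term is $o(M^2)$, because

$$kt^4\le D^{5c},\qquad b^2\le2,\qquad \frac{m_0}{M^2}\le D^{-\min(2/p,\ \alpha\eta)+O(c)},\qquad D\delta\le D^{-\eta}.$$

Comparing (17) with (18) gives

$$N\ge(1-o(1))\frac{(1-\epsilon)t^2M^2}{(1+\gamma)^2b^2}=(1-o(1))\frac{1-\gamma}{(1+\gamma)^2}N_*(t).$$

Finally, $(1-\gamma)/(1+\gamma)^2\ge1-3\gamma>1-\eta$.

(b) Use (4) with $t=1$. Let $f(z)$ be the nearest point to $F(x(z))-F(0)$ in the Euclidean ball of radius $M$ about the origin. This projection is 1-Lipschitz. The argument for (17) gives the same lower bound on the expected total variance of the vector $f$.

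The identities (11) hold for vector-valued functions, with squared norms in place of squares. Define long edges by $\|f(z)-f(z^j)\|>2b$. Applying Jensen's inequality at every node bounds the total variance by $b^2q+M^2B$. Lemma 2 gives $\mathrm EB\le6D\delta=o(1)$. Hence

$$\mathrm Eq\ge(1-o(1))\frac{(1-\epsilon)M^2}{4b^2}\ge\frac{1-\eta}4N_*(1).$$

Some input $x(z)$ needs at least this many reads in expectation. No bound on $k$ was used. □

**Proof of Theorem 3.** Use (4). Take a Sylvester–Hadamard matrix whose order lies in $[D,2D)$. Keep its first $D$ columns and divide by $\sqrt D$. The rows $y$ are unit vectors in $\mathcal U$, and the average of $yy^{\mathrm T}$ over the rows is $I/D$.

Form a group $\{0,y\}$ for each row. Also form a group $\{e,-e,w\}$ for each $w$ with exactly $t$ nonzero entries, each equal to $\pm h$. These groups contain at most $4D+3(2D)^t\le5(2D)^t$ points in all. Differences within a group lie in $\mathcal U$, by Lemma 2.

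Number the groups and translate the $l$th by $l\Lambda e$. Since $\kappa>1$, the vectors $\pm e$ are interior points of the cone $\mathcal U$. For large $\Lambda$, differences between groups therefore lie in $\mathcal U$ too.

Suppose that $x\mapsto\mathbf S^{\mathrm T}x$ preserves all pairs, where $\mathbf S\in\mathbb R^{D\times k}$ has $N$ nonzeros. Averaging over the rows $y$ gives $\|\mathbf S\|_F^2\ge(1-\epsilon)D$.

Lemma 2 gives $\|\mathbf S^{\mathrm T}w\|\le b$ for every $w$ above. So in each column of $\mathbf S$, the $t$ largest absolute values sum to at most $b/h$. Their squares sum to at most $b^2/h^2$, and every other entry is at most $b/(ht)$ in absolute value. Summing over the columns,

$$(1-\epsilon)M^2\le h^2\|\mathbf S\|_F^2\le b^2\Big(k+\frac N{t^2}\Big).$$

Since $kb^2=o(M^2)$, we obtain $N\ge(1-o(1))(1-\gamma)N_*(t)\ge(1-\eta)N_*(t)$. □
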